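# Iterates of Multivariate Perturbed Neural Network Operators: A Rajchman Criterion and Staircase Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when deep compositions of Anastassiou's multivariate perturbed normalized neural network operators forget the shape of the activation function. At the critical exponent $\alpha=1/2$ we prove Jackson type inequalities, uniform in the depth, which compare the iterates with explicit diffusions. The Kantorovich iterates always converge to an Ornstein–Uhlenbeck semigroup. The Stancu iterates do so if and only if a Rajchman type condition holds in every rational direction, and this happens exactly when their equilibria are asymptotically Gaussian. No choice of the perturbation parameters removes the obstruction. The Stancu iterates converge for the hat function and diverge for the characteristic function of a box. For a Cantor staircase of ratio $1/\Theta$ they converge exactly when $\Theta$ is not a Pisot number. We also find all limit drifts arising from continuous univariate bell-shaped activations.

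**2020 AMS Mathematics Subject Classification:** 41A25, 41A30, 41A36, 42A38, 47D07, 60J60.

**Keywords and Phrases:** Perturbed neural network operators, iterates, Jackson type inequality, Rajchman measure, discontinuous drift.

## 1 Introduction

Cardaliaguet and Euvrard [7] constructed neural network operators with explicit coefficients $f(k/n)$, and Anastassiou [2] began their quantitative study. In [3] he considered the normalized multivariate operators

$$(L_nf)(x)=\frac{\sum_{\|k\|_\infty\le n^2}\ell_{n,k}(f)\,b\left(n^{1-\alpha}(x-\frac kn)\right)}{\sum_{\|k\|_\infty\le n^2}b\left(n^{1-\alpha}(x-\frac kn)\right)},\qquad x\in\mathbb R^d,\quad 0<\alpha<1,\tag{1}$$

where $k\in\mathbb Z^d$ and $\ell_{n,k}$ is a perturbed sample of Stancu, Kantorovich or quadrature type. His estimates have the same order for the three types, and they do not involve the shape of the activation function $b$. Asymptotic expansions are given in [4].

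These operators are positive and preserve constants, so it is natural to iterate them. The perturbation moves a sample by about $1/n$, and so it becomes visible after about $n$ layers. We ask: *at this depth and beyond, is the shape of $b$ still irrelevant, and do the three types still behave alike?* The smoothing by $b$ becomes visible after $n^{2-2\alpha}$ layers, so the critical case is $\alpha=1/2$.

Iterates of positive operators were studied by Kelisky and Rivlin [12] and by Karlin and Ziegler [11], and for Bernstein–Stancu operators by Gonska, Piţul and Raşa [9]. The usual way to a limit semigroup is a Voronovskaya formula followed by Trotter's theorem [19]. For neural network operators the closest works are recent. He [10] considers diffusion limits of Kantorovich kernel layers, assuming that the scaled first and second moments are fixed continuous functions. Acu and Raşa [1] find the invariant measures of a class of unperturbed normalized operators on an interval, and show that they are asymptotically uniform.

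For (1) the scaled first moment is in general discontinuous and has no limit, so these results do not apply. It oscillates with period $1/n$ and has asymptotic mean zero, and one might expect it to average out. We show that this is true for the Kantorovich type and false in general for the Stancu type. The Stancu nodes $(k+\mu)/(n+\nu)$ slide slowly against the centers $k/n$, and this magnifies the oscillation to period $1/\nu$.

For example, let $d=1$, $\alpha=1/2$, $\ell_{n,k}(f)=f(k/(n+1))$, and let $b$ be the characteristic function of $[-1,1]$. Averaging predicts the drift $-x$. Along $n=j^2$ the actual limit drift is $-\frac12\operatorname{sgn}x$ on $(-1,1)$. Along $n=j^2+j$ it is minus the integer nearest to $x$.

Our main result, Theorem 9, gives a necessary and sufficient condition for convergence of the Stancu iterates, in every dimension and for all positive $\nu_i$. It rests on the estimate of Theorem 7 and on Lemma 6, which shows that finitely many perturbed grids cannot cancel one another's oscillations. Theorems 14 and 15 show what changes when $\alpha\ne1/2$.

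The effects have relatives in signal processing, namely the removal of quantization bias by uniform dither [18] and the dead band of recursive filters [6]. Our treatment of the discontinuous drift by smoothing and an occupation estimate follows a familiar scheme, see [13], [14].

## 2 Basics

Products and quotients of vectors are taken coordinatewise. We write $\langle x\rangle=1+|x|$, $\mathbf e(t)=e^{2\pi\mathrm it}$ and $\hat F(\zeta)=\int F(u)\mathbf e(-\zeta\cdot u)\,du$. The hat also denotes transforms of measures and Fourier coefficients on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

Let $i$ run over the multi-indices with $1\le i_j\le r_j$, and let $w_i\ge0$, $\sum_iw_i=1$. The operators $H_n^*$, $K_n^*$, $M_n^*$ of [3] are given by (1), with $\ell_{n,k}(f)$ equal respectively to

$$\sum_iw_if\Big(\frac{k+\mu_i}{n+\nu_i}\Big),\qquad \sum_iw_i\int_{[0,1]^d}f\Big(\frac{k+\lambda_i\mathbf 1+u}{n+\rho_i}\Big)du,\qquad \sum_iw_if\Big(\frac kn+\frac i{nr}\Big).$$

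Here $\mathbf 1=(1,\dots,1)$, $\mu_i\in[0,\infty)^d$ and $\lambda_i\ge0$. We assume that $\nu_i\in(0,\infty)^d$ and $\rho_i>0$. The function $f$ is uniformly continuous on $\mathbb R^d$, possibly unbounded, with modulus of continuity $\omega_1(f,\cdot)$.

The activation function $b\ge0$ is bounded, Borel and compactly supported. Constant factors cancel in (1), so we take $\int b=1$. Let $\operatorname{osc}(F;u,\delta)$ be the oscillation of $F$ on the open ball with center $u$ and radius $\delta$. Throughout we assume

$$\int u\,b(u)\,du=0,\qquad \int\operatorname{osc}(b;u,\delta)\,du\le C\delta\quad(0<\delta\le1).\tag{2}$$

Without the first condition each layer would translate by about $n^{\alpha-1}$, which swamps the perturbation. The second condition allows jumps, and it implies that the distributional gradient $Db$ is a finite measure. We put

$$g(u)=u\,b(u),\qquad \Sigma=\int uu^Tb(u)\,du,\qquad \mathcal D=\tfrac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l,\qquad N=n^\alpha .$$

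The matrix $\Sigma$ is positive definite. Constants $c,C>0$ depend only on $d,\alpha,b$ and the perturbation parameters, and $n$ is sufficiently large in terms of these data.

**Example 1** *The second condition in (2) holds for products of compactly supported univariate functions of bounded variation, and for characteristic functions of convex bodies. Thus the characteristic and hat functions of [3] are covered. So are the truncated logistic and Gompertz functions, once they are translated to have mean zero.*

The first moment of the weights in (1) is described by the $\mathbb Z^d$-periodic vector field

$$s_n(y)=\frac{\sum_{k\in\mathbb Z^d}(k-y)\,b((y-k)/N)}{\sum_{k\in\mathbb Z^d}b((y-k)/N)}.$$

We also put $Q_n(y)=y+s_n(y)$. If $d=1$ and $b=\frac12 1_{[-1,1]}$, then

$$Q_n(y)=\tfrac12\big(\lfloor y+N\rfloor+\lceil y-N\rceil\big).\tag{3}$$

This is an odd nondecreasing staircase. With $\delta_n=\operatorname{dist}(N,\mathbb Z)$, it equals $0$ for $|y|<\delta_n$, equals $\frac12$ for $\delta_n<y<1-\delta_n$, and is at least $\frac12$ for all $y>\delta_n$.

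**Lemma 2** *We have $|s_n|\le C$ and*

$$\int_{\mathbb T^d}\operatorname{osc}(s_n;y,\delta)\,dy\le C\delta\quad(0<\delta\le1),\qquad \hat s_n(p)=-N\hat g(Np)+O(1/N)\quad(p\in\mathbb Z^d).\tag{4}$$

*In particular, $\hat s_n(0)=O(1/N)$ and $(s_n)$ is relatively compact in $L^1(\mathbb T^d)$.*

**Proof.** Let $F$ be $b$ times a polynomial. Then $F$ satisfies the second condition in (2). Put $\Lambda F(y)=N^{-d}\sum_kF((y-k)/N)$. Comparing each term with the integral over the cube of side $1/N$ centered at its node, we get

$$\Big|\Lambda F(y)-\int F\Big|\le\int\operatorname{osc}(F;u,\sqrt d/N)\,du\le C/N.\tag{5}$$

Unfolding the sum gives $\widehat{\Lambda F}(p)=\hat F(Np)$ and

$$\int_{\mathbb T^d}\operatorname{osc}(\Lambda F;y,\delta)\,dy\le\int\operatorname{osc}(F;u,\delta/N)\,du\le C\delta/N.$$

Now $s_n=-N\Lambda g/\Lambda b$, where $\Lambda g=O(1/N)$ and $\Lambda b=1+O(1/N)$. This gives the bound on $s_n$ and (4). Compactness follows from the Kolmogorov–Riesz theorem. ■

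**Remark 3** Call $x$ *admissible* if the restriction $\|k\|_\infty\le n^2$ removes no nonzero weight from (1). Every fixed $x$ is admissible for large $n$. All points sampled by $H_n^*$ or $K_n^*$ satisfy $\|nx\|_\infty\le n^2-cn$, so they are admissible too.

Hence, for these two operators and admissible $x$, we have $L_n^mf(x)=Ef(X_m)$ for the following Markov chain. Put $X_0=x$. Given $X_m$, choose $k\in\mathbb Z^d$ with probability proportional to $b((nX_m-k)/N)$, and put $\xi_m=k/n$. Then choose $i$ with probability $w_i$ and put $X_{m+1}=\xi_m+Y_m/n$, where respectively

$$Y_m=\frac n{n+\nu_i}(\mu_i-\nu_i\xi_m),\qquad Y_m=\frac n{n+\rho_i}(\lambda_i\mathbf 1+U-\rho_i\xi_m).\tag{6}$$

Here $U$ is an independent uniform point of $[0,1]^d$.

We have $|X_m-\xi_m|\le CN/n$. Since $nX_{m+1}\equiv Y_m$ modulo $\mathbb Z^d$, estimate (5) gives

$$\begin{gathered}\xi_{m+1}-\xi_m=\frac{Y_m}n+\frac NnW,\qquad |W|\le C,\\ E'W=\frac{s_n(Y_m)}N,\qquad E'WW^T=\Sigma+O(1/N),\end{gathered}\tag{7}$$

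where $E'$ is the expectation conditioned on the history up to $X_{m+1}$.

Let $\alpha=1/2$. Given $\xi_m=z$, $i$ and $U$, we can write $\xi_{m+1}=z'+\zeta$, where $z'$ is not random, $|z'|\le(1-c/n)|z|$, $|E\zeta|\le C/n$ and $|\zeta|\le Cn^{-1/2}$. Expanding the fourth power and decreasing $c$, we find

$$E\big(|\xi_{m+1}|^4\,\big|\,\xi_m=z\big)\le(1-c/n)|z|^4+C/n,\qquad\text{so}\qquad E\langle\xi_m\rangle^3\le C\langle x\rangle^3.\tag{8}$$

The chain of $H_n^*$ has finitely many states after the first step, so it has an invariant probability measure. We fix any one, denote it by $\pi_n$, and call it the *equilibrium*. For $\alpha=1/2$ its fourth moment is at most $C$, by (8).

Next let $\beta(x)=-Ax+\sigma(x)$, where $A$ is diagonal with positive entries and $\sigma$ is bounded and Borel. By Girsanov's theorem, the equation $dZ=\beta(Z)\,dt+\Sigma^{1/2}dB$ has a weak solution that is unique in law. We denote its Markov semigroup by $P_t^\beta$. For constant $\sigma$ it is an Ornstein–Uhlenbeck semigroup.

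**Lemma 4** *Let $f$ be Lipschitz. The following hold, with constants depending only on $A$, $\Sigma$ and a bound $M>0$ for $|\sigma|$.*

*(i) $\operatorname{Lip}(P^\beta_tf)\le Ce^{-ct}\operatorname{Lip}(f)$. There is an absolutely continuous invariant probability measure $\Pi^\beta$ with $|P_t^\beta f(x)-\Pi^\beta(f)|\le C\langle x\rangle e^{-ct}\operatorname{Lip}(f)$.*

*(ii) $\partial_tP_t^\beta f=\mathcal DP_t^\beta f+\beta\cdot\nabla P_t^\beta f$ in the sense of distributions. The action of the semigroup on the $d$ coordinate functions determines $\beta$ almost everywhere.*

*(iii) Let $\beta_k=-Ax+\sigma_k$, where $|\sigma_k|\le M$ and $\sigma_k\to\sigma$ in $L^1_{\rm loc}$. Then $P_t^{\beta_k}f(x)\to P_t^\beta f(x)$ uniformly in $t\ge0$, and $\Pi^{\beta_k}(f)\to\Pi^\beta(f)$.*

**Proof.** Let $O$ be the process with $\sigma=0$. For $t\le t_0$ we have $P_t^\beta f(x)=E[f(O_t)\mathcal E(\sigma)]$, where $\mathcal E(\sigma)$ is the Girsanov density on $[0,t_0]$. Since $O_t$ has a density, in (iii) we have $E\int_0^{t_0}|\sigma_k-\sigma|^2(O_t)\,dt\to0$. Thus $\mathcal E(\sigma_k)\to\mathcal E(\sigma)$ in probability. These densities are bounded in $L^4$, so they converge in $L^2$. This proves (iii) on bounded time intervals.

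By mollification it is now enough to prove the Lipschitz bound and the differential equation for smooth $\sigma$ and $f$ with bounded derivatives. The equation is then Kolmogorov's. It passes to the limit because the gradients converge weak-* and the drifts converge in $L^1_{\rm loc}$.

For the Lipschitz bound we use reflection coupling [15] with a concave distance, as in Eberle [8]. Let $a$ and $\gamma_0$ be the least eigenvalues of $A$ and $\Sigma$. Reflect the Brownian increment of a second solution $Z'$ in the hyperplane orthogonal to $\Sigma^{-1/2}(Z-Z')$, and let the solutions coincide after they meet. Before that time $R=|Z-Z'|$ has drift at most $2M-aR$ and quadratic variation at rate at least $4\gamma_0$. Put

$$K=2M/\gamma_0,\qquad \epsilon=Ke^{-4KM/a},\qquad \phi(R)=\epsilon R+1-e^{-KR}.$$

By Itô's formula the drift of $\phi(R)$ is at most $-2MKe^{-KR}+\epsilon(2M-aR)$. This is at most $-a\epsilon R/2$, both for $R\le4M/a$ and for $R\ge4M/a$. Since $\epsilon R\le\phi(R)\le(\epsilon+K)R$, we get $ER_t\le Ce^{-ct}R_0$, as required.

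Variation of constants gives $E|Z_t|\le C\langle x\rangle$. The contraction principle in the Wasserstein metric $W_1$ now yields $\Pi^\beta$ and its estimate. It is absolutely continuous because the transition probabilities are. This proves (i), and (i) completes the proof of (iii).

Finally, suppose that $P_t^\beta x_j=P_t^{\beta'}x_j$ for all $t$. Then $(\beta-\beta')\cdot\nabla P_t^\beta x_j=0$ almost everywhere. As $t\to0$ the gradient tends weak-* to the $j$-th unit vector, so $\beta_j=\beta_j'$ almost everywhere. ■

A finite real measure $\kappa$ on $\mathbb R$ is called *Rajchman* if $\hat\kappa(\tau)\to0$ as $|\tau|\to\infty$. These measures have no atoms and form a norm-closed linear space. This space contains every finite measure that is absolutely continuous with respect to the variation of one of its members, see [16]. It is therefore a band. Hence each $\kappa$ is uniquely the sum of a Rajchman measure and a measure $\kappa^\perp$ singular to all Rajchman measures. The map $\kappa\mapsto\kappa^\perp$ is linear, does not increase total variation, and commutes with dilations. We apply it to vector measures coordinatewise.

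For $p\in\mathbb R^d\setminus\{0\}$ write $\partial_p=p\cdot\nabla$, and let $\kappa_p$ be the image of the measure

$$|p|^{-2}\partial_pg=|p|^{-2}(p\,b\,du+u\,\partial_pb)$$

under $u\mapsto p\cdot u$. Then

$$\hat\kappa_p(\tau)=2\pi\mathrm i\,\tau\hat g(\tau p),\qquad \kappa_{ap}=a^{-1}(t\mapsto at)_*\kappa_p\quad(a\ne0).\tag{9}$$

In particular $\tau\hat g(\tau p)$ is a bounded Lipschitz function of $\tau$. Write $Db=\theta\,|Db|$ with $|\theta|=1$, and put $E_p=\{u:\theta(u)=\pm p/|p|\}$. Averaged Fourier asymptotics of functions of bounded variation are studied in [5]. Here we need individual rays.

**Lemma 5** *(i) The function $\tau\hat g(\tau p)$ has a limit as $\tau\to+\infty$ if and only if $\kappa_p^\perp$ is concentrated at $0$. It tends to zero if and only if $\kappa_p^\perp=0$.*

*(ii) $\|\kappa_p^\perp\|\le C|p|^{-1}|Db|(E_p)$.*

**Proof.** If $\hat\kappa_p$ has a limit at $+\infty$, the limit equals the mean value of $\hat\kappa_p$, which is $\kappa_p(\{0\})$. Since $\kappa_p$ is real, $\kappa_p-\kappa_p(\{0\})\delta_0$ is then Rajchman. The converse is clear, and (i) follows.

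Let $v\perp p$ and $\phi\in C_c^1$. Integration by parts and the Riemann–Lebesgue lemma give

$$\int\phi(u)\,\mathbf e(-\tau p\cdot u)\,d(\partial_vb)=-\int b\,\partial_v\phi\;\mathbf e(-\tau p\cdot u)\,du\to0.$$

By density, the left side tends to zero for every $\phi\in L^1(|\partial_vb|)$. Outside $E_p$ we have $|Db|\ll\sum_v|\partial_vb|$, where $v$ runs over a basis of $p^\perp$. So the part of $u\,\partial_pb$ outside $E_p$ has a Rajchman image. The image of $p\,b\,du$ is absolutely continuous, hence Rajchman. The remaining part gives the bound in (ii). ■

For $\zeta\in\mathbb R^d\setminus\{0\}$ we put

$$\Psi_\zeta(\tau)=\sum_{i:\ \zeta/\nu_i\in\mathbb Z^d}w_i\,\mathbf e\big(\mu_i\cdot(\zeta/\nu_i)\big)\,\tau\hat g(\tau\zeta/\nu_i).$$

The terms can come from different rays and can have opposite phases. Nevertheless they cannot cancel at all frequencies.

**Lemma 6** *If every $\Psi_\zeta$ has a limit at $+\infty$, then so does $\tau\hat g(\tau p)$ for every $p\in\mathbb Z^d\setminus\{0\}$. If all the former limits are zero, so are the latter.*

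**Proof.** We give the second case in brackets. Discard the indices with $w_i=0$, fix an index $i_0$, and put $q_i=\nu_{i_0}/\nu_i$. Fix a nonempty $J\subset\{1,\dots,d\}$ and $j\in J$. Let $\mathcal P$ be the set of rational vectors $p$ with $p_j=1$ whose nonzero coordinates are exactly those in $J$. Let $I$ be the set of $i$ such that $q_{i,l}$ is rational for all $l\in J$. Then $i_0\in I$, and for $p\in\mathcal P$ the vector $q_ip$ is rational exactly when $i\in I$.

First we remove the phases. Fix $p\in\mathcal P$. Let $M$ be a positive integer with $Mq_ip\in\mathbb Z^d$ for all $i\in I$. For $\zeta=M\nu_{i_0}p$ we have

$$M\Psi_\zeta(\tau/M)=\sum_{i\in I}w_i\,\mathbf e\big(M\mu_i\cdot(q_ip)\big)\,\tau\hat g(\tau q_ip).$$

By Dirichlet's theorem on simultaneous approximation, $M$ can be chosen with all these phases arbitrarily close to $1$. Thus $\sum_{i\in I}w_i\hat\kappa_{q_ip}$ is a uniform limit of functions that have a limit [the limit zero] at $+\infty$, and it has the same property. As in Lemma 5(i),

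$$\sum_{i\in I}w_i\kappa_{q_ip}^\perp\quad\text{is concentrated at }0\text{ [is zero]},\qquad p\in\mathcal P.\tag{10}$$

Next we treat all $p\in\mathcal P$ at once. They are pairwise nonparallel, so the sets $E_p$ are disjoint, and $|p|\ge1$. By Lemma 5(ii),

$$\mathcal K=\sum_{p\in\mathcal P}\delta_p\otimes\kappa_p^\perp$$

is a finite vector measure on $\mathbb R^d\times\mathbb R$. For $i\in I$ put $c_i=q_{i,j}$ and $T_i(p,t)=(c_ip/q_i,\,c_it)$. The map $p\mapsto q_ip/c_i$ permutes $\mathcal P$, so (9) gives

$$\sum_{p\in\mathcal P}\delta_p\otimes\kappa^\perp_{q_ip}=c_i^{-1}(T_i)_*\mathcal K.$$

By (10), the measure $\sum_{i\in I}w_ic_i^{-1}(T_i)_*\mathcal K$ vanishes on $\{t\ne0\}$ [everywhere].

Divide $\mathbb R^{d+1}$ into cells according to whether each coordinate is positive, negative or zero. Each $T_i$ preserves each cell. On a cell, take as variables the logarithms of the absolute values of the nonzero coordinates. Then the $T_i$ become translations, and the last measure becomes the convolution of $\mathcal K$ with a nonzero positive measure of finite support. The Fourier transform of the latter is real analytic and positive at the origin, so it is nonzero on a dense set. Hence $\mathcal K$ vanishes on every cell on which the convolution does.

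Thus $\kappa_p^\perp$ is concentrated at $0$ [is zero] for all $p\in\mathcal P$. Every nonzero integer vector is a scalar multiple of an element of some such $\mathcal P$. We conclude by (9) and Lemma 5(i). ■

## 3 Main Results

For a periodic vector field $s$ we write

$$(Ss)(x)=\sum_iw_i\,s(\mu_i-\nu_ix).$$

We put $A=\operatorname{diag}\big(\sum_iw_i\nu_i\big)$ and

$$\beta_0(x)=\sum_iw_i\mu_i-Ax,\qquad \beta_n(x)=\beta_0(x)+(Ss_n)(x)=\sum_iw_iQ_n(\mu_i-\nu_ix).$$

We begin with a Jackson type inequality that holds at every depth.

**Theorem 7** *Let $\alpha=1/2$ and $\varepsilon=n^{-1/(4d+2)}$. For all admissible $x$ and all $m\ge0$,*

$$\big|(H_n^*)^mf(x)-P^{\beta_n}_{m/n}f(x)\big|\le C\langle x\rangle^3\,\omega_1(f,\varepsilon).\tag{11}$$

*Moreover,*

$$\big|\pi_n(f)-\Pi^{\beta_n}(f)\big|\le C\,\omega_1(f,\varepsilon).\tag{12}$$

**Proof.** Let $\varphi_\delta$ be a standard mollifier supported in the open ball of radius $\delta$. The function $f*\varphi_\varepsilon$ is within $C\omega_1(f,\varepsilon)$ of $f$, and its Lipschitz constant is at most $C\omega_1(f,\varepsilon)/\varepsilon$. So we may assume $\operatorname{Lip}(f)\le1$ and prove the bounds with $\varepsilon$ in place of $\omega_1(f,\varepsilon)$. Put $\eta=\varepsilon^d$. Then

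$$n^{-1/2}\le\eta\le\varepsilon,\qquad n^{-1/2}\eta^{-2}=\varepsilon.$$

*Step 1: one layer.* Let $E_z$ be the expectation given $\xi_l=z$. Put

$$\tilde\beta(z)=E_zQ_n(Y_l),\qquad \mathcal G\phi(z)=\mathcal D\phi(z)+\tilde\beta(z)\cdot\nabla\phi(z).$$

We have $|Y_l|+|\tilde\beta(z)|\le C\langle z\rangle$. By (7), the increment $\Delta=\xi_{l+1}-\xi_l$ satisfies

$$nE_z\Delta=\tilde\beta(z),\qquad \big|nE_z\Delta\Delta^T-\Sigma\big|+nE_z|\Delta|^3\le Cn^{-1/2}\langle z\rangle^3.$$

Hence, if $\|D^2\phi\|_\infty+\|D^3\phi\|_\infty\le K\eta^{-2}$, Taylor's formula gives

$$\big|n\big(E_z\phi(\xi_{l+1})-\phi(z)\big)-\mathcal G\phi(z)\big|\le CK\varepsilon\langle z\rangle^3.\tag{13}$$

Let $L=1+\max_i\|\nu_i\|_\infty$ and define

$$\chi_1(z)=\sum_i\operatorname{osc}(s_n;\mu_i-\nu_iz,2L\eta),\qquad \chi=\chi_1*\varphi_\eta .$$

Then $\chi(z)\ge\sum_i\operatorname{osc}(s_n;\mu_i-\nu_iz,L\eta)$. By Lemma 2 and the positivity of the $\nu_i$, we have $0\le\chi_1\le C$, and the integral of $\chi_1$ over any unit cube is at most $C\eta$. We claim that

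$$|\tilde\beta(z)-\beta_n(z')|\le\chi(z)+C\varepsilon\langle z\rangle\qquad\text{for }|z'-z|<\eta.\tag{14}$$

Indeed, by (6), $Y_l$ is within $C\langle z\rangle/n$ of $\mu_i-\nu_iz$. This handles the linear part of $Q_n$. If $C\langle z\rangle/n<\eta$, then $Y_l$ and $\mu_i-\nu_iz'$ both lie in the ball of radius $L\eta$ about $\mu_i-\nu_iz$, and $\chi(z)$ controls the periodic part. Otherwise $\varepsilon\langle z\rangle\ge\varepsilon n\eta/C\ge1/C$, and it suffices that $s_n$ is bounded.

*Step 2: the chain spends little time where the drift oscillates.* Let $u=G*\chi$, where $G$ is the kernel of $(1-\mathcal D)^{-1}$. After a linear change of variables $G$ is a Bessel kernel, so

$$|G(y)|+|\nabla G(y)|\le C|y|^{1-d}e^{-c|y|}.$$

Splitting the integral at $|y|=\varepsilon$, we obtain

$$\|G*\chi_1\|_\infty+\|\nabla G*\chi_1\|_\infty\le C(\varepsilon+\varepsilon^{1-d}\eta)\le C\varepsilon.$$

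Thus $\|u\|_\infty+\|\nabla u\|_\infty\le C\varepsilon$, and (13) applies to $u$ with $K=C$. Since $\chi=u-\mathcal Du$, it follows that

$$\chi(z)\le-n\big(E_zu(\xi_{l+1})-u(z)\big)+C\varepsilon\langle z\rangle^3.$$

Take expectations and sum over any block of at most $n$ consecutive indices. The first term telescopes, and (8) gives

$$\frac1n\sum_{l\in\text{block}}E\chi(\xi_l)\le C\varepsilon\langle x\rangle^3.\tag{15}$$

*Step 3: comparison.* Put $v_t=(P_t^{\beta_n}f)*\varphi_\eta$. By Lemma 4, $\|D^jv_t\|_\infty\le Ce^{-ct}\eta^{1-j}$ for $1\le j\le4$, and

$$\partial_tv_t=\mathcal Dv_t+\big(\beta_n\cdot\nabla P_t^{\beta_n}f\big)*\varphi_\eta.\tag{16}$$

This identity and its spatial derivatives hold pointwise, because $\nabla P_t^{\beta_n}f$ is weak-* continuous in $t$. By (14),

$$|\partial_tv_t(z)-\mathcal Gv_t(z)|\le Ce^{-ct}\big(\chi(z)+\varepsilon\langle z\rangle\big).$$

Differentiating (16) gives $|\partial_tD^jv_t(z)|\le Ce^{-ct}\eta^{-j-1}\langle z\rangle$ for $j=1,2$. Therefore, for $t\le t'\le t+1/n$,

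$$|\mathcal Gv_{t'}(z)-\mathcal Gv_t(z)|\le Ce^{-ct}n^{-1}\eta^{-3}\langle z\rangle^2\le Ce^{-ct}\varepsilon\langle z\rangle^2.$$

We combine the last two estimates with (13) and get

$$\big|E_zv_t(\xi_{l+1})-v_{t+1/n}(z)\big|\le\frac Cne^{-ct}\big(\chi(z)+\varepsilon\langle z\rangle^3\big).$$

Put $t=(m-l-1)/n$, take expectations, and sum over $0\le l<m$ in blocks of length $n$. The factor $e^{-ct}$ makes the sum over blocks geometric. By (8) and (15),

$$|Ev_0(\xi_m)-Ev_{m/n}(\xi_0)|\le C\varepsilon\langle x\rangle^3.$$

Since $|X_l-\xi_l|\le Cn^{-1/2}$ and $|v_t-P_t^{\beta_n}f|\le C\eta$, this proves (11). To get (12), integrate against $\pi_n$, let $m\to\infty$, and use Lemma 4(i). ■

We do not claim that the exponent $1/(4d+2)$ is optimal. For the Kantorovich type the periodic term disappears.

**Theorem 8** *Let $\alpha$, $\varepsilon$, $x$, $m$ be as in Theorem 7, and put $\beta_K(x)=\sum_iw_i\big((\lambda_i+\frac12)\mathbf 1-\rho_ix\big)$. Then*

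$$\big|(K_n^*)^mf(x)-P^{\beta_K}_{m/n}f(x)\big|\le C\langle x\rangle^3\,\omega_1(f,\varepsilon).$$

*Thus the limit is an Ornstein–Uhlenbeck semigroup that depends on $b$ only through $\Sigma$.*

**Proof.** Given $\xi_l=z$ and $i$, the vector $Y_l$ is uniform on a cube of side $1-O(1/n)$. Hence $E_zs_n(Y_l)=\hat s_n(0)+O(1/n)=O(n^{-1/2})$. So (14) holds with $\beta_K$ in place of $\beta_n$ and with $\chi=0$. Estimate (13) and Step 3 apply unchanged. ■

We come to the main result.

**Theorem 9** *Let $\alpha=1/2$.*

*I) The following are equivalent.*

*(a) $(H_n^*)^{\lfloor nt\rfloor}f(x)$ converges as $n\to\infty$, for all $t>0$, all $x$, and each of the $d$ coordinate functions $f$.*

*(b) There is a bounded periodic field $s$ such that, for all $x$ and all uniformly continuous $f$,*

$$\sup_{m\ge0}\big|(H_n^*)^mf(x)-P_{m/n}^{\beta_0+Ss}f(x)\big|\to0.\tag{17}$$

*(c) For every $p\in\mathbb Z^d\setminus\{0\}$ the following limit exists:*

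$$c(p)=\lim_{\tau\to+\infty}\ \tau\int u\,b(u)\,\mathbf e(-\tau p\cdot u)\,du.\tag{18}$$

*In this case one can take $\hat s(0)=0$ and $\hat s(p)=-c(p)$.*

*II) The following are equivalent.*

*(a′) The limit is the Ornstein–Uhlenbeck semigroup $P_t^{\beta_0}$, that is, (17) holds with $s=0$.*

*(b′) The equilibria $\pi_n$ converge weakly to some Gaussian measure.*

*(c′) All the limits (18) exist and are zero.*

*In particular, none of these properties depends on $r$, $w_i$, $\mu_i$ or $\nu_i$.*

**Proof.** By Lemma 2, every subsequence of $(s_n)$ has a further subsequence that converges in $L^1(\mathbb T^d)$ to a bounded field $s$. Along it, $Ss_n\to Ss$ in $L^1_{\rm loc}$. By Theorem 7, Lemma 4(iii) and uniform approximation of $f$ by Lipschitz functions, (17) holds along this subsequence and $\pi_n\to\Pi^{\beta_0+Ss}$.

Assume (c). By (4), all limit points of $(s_n)$ have the stated Fourier coefficients. So the whole sequence converges and (b) holds. Also (b) implies (a), by continuity of the semigroup in $t$. Under (c′) we have $s=0$, which gives (a′) and (b′), because $\Pi^{\beta_0}$ is Gaussian.

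For the converses we use mean values. Let $s\in L^1(\mathbb T^d)$ and $\zeta\ne0$. As $R\to\infty$, the functions $x\mapsto(Ss)(Rx)\,\mathbf e(R\zeta\cdot x)$ converge, against continuous compactly supported functions, to the constant

$$m_\zeta(s)=\sum_{i:\ \zeta/\nu_i\in\mathbb Z^d}w_i\,\mathbf e\big(\mu_i\cdot(\zeta/\nu_i)\big)\,\hat s(\zeta/\nu_i).\tag{19}$$

For trigonometric polynomials this is the Riemann–Lebesgue lemma, and the general case follows by approximation in $L^1(\mathbb T^d)$.

By (4), $m_\zeta(s_n)=-\Psi_\zeta(\sqrt n)+o(1)$. The function $\Psi_\zeta$ is Lipschitz and $\sqrt{n+1}-\sqrt n\to0$, so convergence along $\sqrt n$ implies convergence at $+\infty$. By Lemma 6, (c) therefore holds if each $m_\zeta$ takes a single value on the limit points of $(s_n)$, and (c′) holds if this value is always zero.

Assume (a), and let $s,s'$ be limit points. The corresponding semigroups agree on the coordinate functions, so $Ss=Ss'$ by Lemma 4(ii). Hence $m_\zeta(s)=m_\zeta(s')$, and (c) follows. Under (a′) the same argument gives $Ss=0$ for every limit point, and (c′) follows.

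Finally assume (b′). Let $s$ be a limit point and put $\sigma=Ss$. Then $\Pi^{\beta_0+\sigma}$ is Gaussian and absolutely continuous. So it has a density $\gamma$ with $\nabla\log\gamma(x)=-\Gamma(x-x_0)$, where $\Gamma$ is positive definite. Invariance and Itô's formula give

$$\int\big(\mathcal D\phi+(\beta_0+\sigma)\cdot\nabla\phi\big)\gamma\,dx=0,\qquad\phi\in C_c^\infty.$$

Put $\phi=\psi/\gamma$ and integrate by parts the terms without $\sigma$. We obtain

$$\int\sigma\cdot\big(\nabla\psi+\psi\,\Gamma(x-x_0)\big)\,dx=\int\psi F\,dx,\qquad\psi\in C_c^\infty,$$

with a fixed polynomial $F$. Take $\psi(x)=\mathbf e(\zeta\cdot x)\psi_0(x/R)$ with $\psi_0\in C_c^\infty$, divide by $R^{d+1}$, and let $R\to\infty$. The right side tends to zero, because $\zeta\ne0$ and the Fourier transforms of test functions decay rapidly. The term with $\nabla\psi$ contributes $O(1/R)$. By (19) there remains

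$$m_\zeta(s)\cdot\Gamma\int x\,\psi_0(x)\,dx=0.$$

The last integral is an arbitrary vector. So $m_\zeta(s)=0$, and (c′) follows. ■

In the corollaries, "converge" refers to (a) of Theorem 9, and "diverge" means that (a) fails.

**Corollary 10** *(to Theorem 9) Let $b(u)=\prod_jb_j(u_j)$, where each $b_j\ge0$ has compact support, bounded variation, integral one and mean zero. The Stancu iterates converge if and only if every measure $u\,db_j(u)$ is Rajchman, and then the limit is $P_t^{\beta_0}$. In particular:*

*(i) They converge if all $b_j$ are absolutely continuous on $\mathbb R$.*

*(ii) They diverge if some $b_j$ has unequal one-sided limits at a point other than $0$, however small the jump.*

*(iii) Let $\Theta>2$, and let $F_\Theta$ be the distribution function of $(\Theta-1)\sum_{k\ge1}\epsilon_k\Theta^{-k}$, where the $\epsilon_k$ are independent and uniform on $\{0,1\}$. Let each $b_j$ be proportional to the continuous bell-shaped function $1-F_\Theta(|u|)$. Then the iterates converge if and only if $\Theta$ is not a Pisot number.*

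**Proof.** If $p$ has at least two nonzero coordinates, then $\hat g(\tau p)=O(\tau^{-2})$. If $p$ is the $j$-th unit vector, only the $j$-th coordinate of $\hat g(\tau p)$ can be nonzero, and

$$2\pi\mathrm i\,\tau\hat g_j(\tau p)=\hat b_j(\tau)+\widehat{u\,db_j}(\tau).$$

The measure $u\,db_j$ has no atom at $0$, so the only possible limit is zero. Multiples of $p$ are covered by (9). This proves the criterion, (i) and (ii).

In (iii), $u\,db_j$ and the symmetrization of $dF_\Theta$ are mutually absolutely continuous. So $u\,db_j$ is Rajchman exactly when $dF_\Theta$ is. By the theorem of Erdős and Salem [17], this holds exactly when $\Theta$ is not a Pisot number, that is, not an algebraic integer whose other conjugates all have modulus less than one. ■

**Corollary 11** *(to Theorem 9) Let $b$ be the normalized characteristic function of a convex body with centroid $0$. The Stancu iterates converge if and only if the body has no $(d-1)$-dimensional face orthogonal to a nonzero integer vector, and then the limit is $P_t^{\beta_0}$.*

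**Proof.** Here $|Db|$ is a multiple of the surface measure. Up to a null set, $E_p$ consists of the two faces cut out by the supporting hyperplanes orthogonal to $p$. If both have zero area, then $\kappa_p^\perp=0$ by Lemma 5(ii). A face of positive area lies in a hyperplane $p\cdot u=t$ with $t\ne0$, and it gives $p\cdot\kappa_p$ an atom at $t$. Apply Lemma 5(i). ■

**Note 12** *For $d\ge2$ the two parts of Theorem 9 are different. Let $h$ be the hat function and $b(u)=h(u_1)h(u_2)\big(1+\frac12\operatorname{sgn}(u_1u_2)\big)$. This is a sum of two products, and computing as in Corollary 10 shows that all the limits (18) exist. But the second coordinate of $c((1,0))$ is $1/(6\pi\mathrm i)$. So the iterates converge, and the limit equilibrium is not Gaussian.*

Next we describe how badly convergence can fail. Let $d=1$. Let $\mathcal B$ be the complete metric space, under the uniform norm, of even continuous functions that are nonincreasing on $[0,\infty)$, equal to $1$ at $0$, and zero outside $(-1,1)$. We divide them by their integrals when using them as activations. Let $\mathcal Q$ be the set of odd nondecreasing functions with $Q(y+1)=Q(y)+1$, identified when equal almost everywhere.

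**Theorem 13** *Let $\alpha=1/2$. For every $b\in\mathcal B$, all limit points of $(Q_n)$ in $L^1_{\rm loc}$ belong to $\mathcal Q$. For $b$ in a dense $G_\delta$ subset of $\mathcal B$, every $Q\in\mathcal Q$ is a limit point.*

*Thus, for one such $b$ and every $Q\in\mathcal Q$, a subsequence of the Stancu iterates converges, uniformly in the depth, to the semigroup with drift $\beta(x)=\sum_iw_iQ(\mu_i-\nu_ix)$. Along it, $\pi_n$ tends to the measure with density proportional to $\exp\big(\frac2\Sigma\int_0^x\beta\big)$.*

**Proof.** Put $\vartheta=-u\,db(u)/\int b$. This is an even probability measure, the one in Khinchin's representation of a unimodal density. Let $\vartheta_n$ be its image on $\mathbb T$ under $u\mapsto\sqrt n\,u$. By (4) and the formula in the proof of Corollary 10,

$$2\pi\mathrm i\,p\,\hat s_n(p)=\hat\vartheta_n(p)+o(1),\qquad p\ne0.$$

The map $Q\mapsto dQ$ is a bijection from $\mathcal Q$ onto the even probability measures on $\mathbb T$. By the last formula and Lemma 2, $Q_n\to Q$ along any subsequence on which $\vartheta_n\to dQ$ weakly. Weak compactness gives the first assertion.

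Let $\mathcal U$ be a nonempty open set of even probability measures on $\mathbb T$, and let $n_0\in\mathbb N$. Consider the set of $b\in\mathcal B$ with $\vartheta_n\in\mathcal U$ for some $n\ge n_0$. It is open, since $\vartheta$ depends weakly continuously on $b$.

To see that it is dense, choose a measure in $\mathcal U$ with a continuous positive even density $\psi$. Take any $b\in\mathcal B$ that is $C^1$ on $[0,1]$; such functions are dense in $\mathcal B$. Define $b^{[k]}\in\mathcal B$ by

$$(b^{[k]})'(u)=c_k\,b'(u)\,\psi(ku),$$

where $c_k$ is chosen so that $b^{[k]}(0)-b^{[k]}(1)=1$. By averaging of periodic functions, $c_k\to1$ and $b^{[k]}\to b$ uniformly. For the same reason, the measure $\vartheta_{k^2}$ belonging to $b^{[k]}$ tends to $\psi\,dy$. This proves density.

Baire's theorem, applied to a countable base of sets $\mathcal U$ and all $n_0$, gives the second assertion. The rest follows from Theorem 7, Lemma 4(iii) and the usual formula for the invariant density in one dimension. ■

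Above the critical exponent, the shape of $b$ is always forgotten on the scale of the equilibrium.

**Theorem 14** *Let $1/2<\alpha<1$, $a_n=n^{\alpha-1/2}$ and $\varepsilon=n^{-1/(4d+2)}$. If $a_nx$ is admissible, then for all $m\ge0$*

$$\big|(H_n^*)^m\big[f(\cdot/a_n)\big](a_nx)-P_{m/n}^{\beta}f(x)\big|\le C\langle x\rangle^3\,\omega_1\big(f,\varepsilon+a_n^{-1}\big),\qquad\text{where }\beta(x)=-Ax.$$

**Proof.** Consider the chain $\xi_l/a_n$. By (7), its increment from the state $z$ is $Y_l/(na_n)+W/\sqrt n$, where $|Y_l|/a_n\le C\langle z\rangle$. Since $1/N\le n^{-1/2}$, the proofs of (8) and (13) apply to it. By (6), its drift is

$$\tilde\beta(z)=a_n^{-1}E_zQ_n(Y_l)=-Az+O\big(a_n^{-1}+|z|/n\big).$$

So (14) holds with $\beta$ in place of $\beta_n$ and the constant $C/a_n$ in place of $\chi$. Step 3 of the proof of Theorem 7 gives the bound $C\langle x\rangle^3(\varepsilon+a_n^{-1})$ when $\operatorname{Lip}(f)\le1$. Mollifying $f$ at scale $\varepsilon+a_n^{-1}$ completes the proof. ■

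Below the critical exponent we have $a_n\to0$, and one would expect the equilibrium to concentrate at a point. This fails already for the simplest activation.

**Theorem 15** *Let $0<\alpha<1/2$, $d=r=1$ and $b=\frac12 1_{[-1,1]}$, and write $\mu,\nu$ for the Stancu parameters. Suppose that $\operatorname{dist}(n^\alpha,\mathbb Z)\to\delta$ along a subsequence. Then along it $\pi_n$ converges weakly to the uniform distribution on*

$$\Big[\frac{\mu-\delta}\nu,\ \frac{\mu+\delta}\nu\Big],$$

*understood as a point mass if $\delta=0$. Every $\delta\in[0,\frac12]$ occurs.*

**Proof.** Start the chain from $\pi_n$. By (6), $Y_m=\mu-\nu X_{m+1}$, so $(Y_m)$ is stationary. Put $Y=Y_0$, $h=N/n$ and $\nu'=n\nu/(n+\nu)$. By (7), $Y_1-Y=-\nu'\Delta$, where $\Delta=Y/n+hW$ and

$$E(\Delta\mid Y)=Q_n(Y)/n,\qquad E(\Delta^2\mid Y)=h^2\big(\tfrac13+O(1/N)\big)+O\big(\langle Y\rangle^2/n^2\big).$$

The identity $EY_1^2=EY^2$ gives

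$$E[YQ_n(Y)]\le C\big(nh^2+EY^2/n\big).$$

By (3), $|Q_n(y)-y|\le\frac12$, and $nh^2=n^{2\alpha-1}\to0$. Hence $EY^2\le C$, and then $E[YQ_n(Y)]\to0$. Now $yQ_n(y)\ge0$ everywhere, and $yQ_n(y)\ge|y|/2$ for $|y|>\delta_n$. So the laws of $Y$ are tight, and every limit law $\varpi$ is carried by $[-\delta,\delta]$. This settles the case $\delta=0$.

Let $\delta>0$. Take $\psi\in C_c^\infty$ such that $y\psi(y)\ge0$ for $|y|\ge\delta'$, with some $\delta'<\delta$. Then $\psi Q_n\ge0$ for large $n$. Apply stationarity and Taylor's formula to a primitive of $\psi$. The remainder is controlled by $E\min(|\Delta|^3,\Delta^2)=O(h^3+n^{-2})=o(h^2)$, so

$$0=-\frac{\nu'}nE[\psi(Y)Q_n(Y)]+\frac{\nu'^2h^2}6\big(E\psi'(Y)+o(1)\big).$$

It follows that $\int\psi'\,d\varpi\ge0$.

Using both signs of $\psi\in C_c^\infty(-\delta,\delta)$, we see that $\varpi$ has constant density on $(-\delta,\delta)$. Next take $\psi(y)=\epsilon\psi_0((y-\delta)/\epsilon)$, where $\psi_0\in C_c^\infty$, $\psi_0\ge0$ and $\psi_0'(0)=-1$. Letting $\epsilon\to0$ gives $-\varpi(\{\delta\})\ge0$. So there is no atom at $\delta$, and in the same way none at $-\delta$. Thus $\varpi$ is uniform, and $X_1=(\mu-Y)/\nu$ gives the claim.

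Finally, $n^\alpha$ is dense modulo $1$, because it tends to infinity with gaps tending to zero. ■

**Note 16** *Let $\alpha=1/2$ and consider the quadrature operators. In Remark 3 we now have $Y_m=i/r$, and during $O(n)$ steps the chain stays at admissible points. So $\xi_m$ has independent, identically distributed increments. For bounded uniformly continuous $f$, the central limit theorem and (7) give*

$$(M_n^*)^{\lfloor nt\rfloor}f(x)-Ef\big(x+t\,v_n+\Sigma^{1/2}B_t\big)\to0,\qquad v_n=\sum_iw_iQ_n(i/r).$$

*The drift is constant in space, but it too can fail to converge. With $d=1$, $r=4$, $w_1=1$ and $b$ as in (3), we have $v_n=0$ when $\delta_n>\frac14$ and $v_n=\frac12$ when $\delta_n<\frac14$. Thus, of the three types, only the Kantorovich type has convergent iterates for every activation function satisfying (2).*
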